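# Counterexamples to spectral independence among random stable ARMA systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Independence Criterion (SIC) postulates that the spectral dependency ratio from cause to effect is close to 1. Shajarisales, Janzing, Schölkopf and Besserve proved this for long random filters without feedback. They conjectured an extension to autoregressive models and tested it on Gaussian coefficients conditioned on stability. We show that the extension fails for two versions of that sampling scheme, when cause and mechanism are independent and share a feedback order $m\to\infty$. For complex Gaussian coefficients of any fixed variance, the ratio has mean exactly 1 but tends to 0 in probability. For real feedback coefficients uniform on the stability region, it equals $m^{-(3-2\sqrt2)+o(1)}$ in probability. In this real model the SIC algorithm still finds the true direction with probability tending to 1. The case of real Gaussian coefficients of fixed variance remains open.

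## 1 Introduction

Deciding which of two time series drives the other, without intervening, requires an assumption that breaks the symmetry between them. One such assumption is that the cause and the mechanism are chosen independently. For linear time invariant systems, Shajarisales et al. [1] turned it into the Spectral Independence Criterion: the input spectrum should be uncorrelated with the squared gain of the filter. Equivalently, a ratio $\rho_{\mathbf X\to\mathbf Y}$ should be close to 1.

The justification is concentration of measure. Building on the Trace Method [3], Theorem 1 of [1] shows that the ratio concentrates at 1 for a fixed input and a long, randomly rotated finite impulse response (FIR). Besserve et al. [2] later proved identifiability for random FIR filters. Neither result covers feedback. Section 3.2 of [1] conjectures similar concentration for autoregressive models with independent, suitably symmetric coefficients. Section 4.1 tests this by drawing Gaussian ARMA filters of equal orders and rejecting the unstable ones. We know of no published result on this conjecture.

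In this paper we show that such rejection sampling can drive the ratio to the smallest possible limit, zero. We prove this for complex coefficients of any fixed variance. The reason is that almost all the power of a stable filter of order $m$ lies in $o(\sqrt m)$ of its $m$ frequency bins, and two independent sets of this size miss each other. For real coefficients with very large variance, including the uniform prior on the stability region, we find the exact exponent of decay.

Overall, independence, isotropy and high order do not imply spectral independence once feedback is present. In the real model the inference rule survives, because the backward ratio decays faster than the forward one.

## 2 SIC for stable ARMA models

### 2.1 Notations and model description

We identify the frequency $\nu$ with the point $z=e^{-2\pi i\nu}$ of the unit circle $\mathbb T$. We write $\langle f\rangle$ for the average of $f$ over $\mathbb T$, and $|E|=\langle 1_E\rangle$. Suppose the cause $\mathbf X$ has power spectrum $S_{xx}$ and the effect is $\mathbf Y=\mathbf h*\mathbf X$. The spectral dependency ratios of [1] are given by

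$$
\rho_{\mathbf X\to\mathbf Y}=\frac{\langle S_{xx}|\hat h|^2\rangle}{\langle S_{xx}\rangle\langle|\hat h|^2\rangle},
\qquad
\rho_{\mathbf X\to\mathbf Y}\,\rho_{\mathbf Y\to\mathbf X}=\frac1{\langle|\hat h|^2\rangle\langle|\hat h|^{-2}\rangle}.
\tag{1}
$$

The SIC algorithm returns the direction with the larger ratio. These definitions apply to both real and complex time series.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A polynomial $A(z)=1+\sum_{k=1}^m a_kz^k$ over $\mathbb F$ is *stable* if it has no zero in the closed unit disc.

**Definition 1 (stable prior).** For $0<\sigma\le\infty$, let $\mathbb P_\sigma$ be the law on stable polynomials whose density in $a\in\mathbb F^m$ is proportional to $\exp(-\sum_k|a_k|^2/\sigma^2)$.

For finite $\sigma$ this is an isotropic Gaussian followed by rejection of unstable draws. The law $\mathbb P_\infty$ is uniform on the stability region. Our model is

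$$
S_{xx}=\frac{|B|^2}{|A|^2},\qquad \hat h=\frac{\tilde B}{\tilde A},\qquad A\sim\mathbb P_\sigma,\quad \tilde A\sim\mathbb P_{\tilde\sigma},
\tag{2}
$$

where the four polynomials are independent and both denominators have order $m$.

Each numerator has the form $b_0+\sum_{k=1}^q b_kz^k$ and is not identically zero. Here $b_0$ is deterministic and the other $b_k$ are i.i.d. centred Gaussians in $\mathbb F$, circularly symmetric if complex. The numerators may have any orders $q\ge0$ and any variances. All parameters may depend on $m$.

We write $w=|A|^{-2}/\langle|A|^{-2}\rangle$ and define $\tilde w$ likewise.

### 2.2 Violation of SIC at fixed variance

Divide $\mathbb T$ into $m$ equal arcs, called bins.

**Theorem 1 (few resonances).** *Let $\mathbb F=\mathbb C$ and $\sigma_0>0$. There is a sequence $\delta_m\to0$ such that, for every $\sigma\in[\sigma_0,\infty]$, the following holds with $\mathbb P_\sigma$-probability at least $1-\delta_m$. Some union $E$ of at most $\delta_m\sqrt m$ bins satisfies $\langle w1_E\rangle\ge1-\delta_m$.*

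**Theorem 2 (collapse of the forward ratio).** *In model (2), let $\mathbb F=\mathbb C$ and $\sigma,\tilde\sigma\in[\sigma_0,\infty]$ for a fixed $\sigma_0>0$. Then $\mathbb E\rho_{\mathbf X\to\mathbf Y}=1$ for every $m$, but*

$$\rho_{\mathbf X\to\mathbf Y}\to0\quad\text{in probability as } m\to\infty .$$

Proofs are given in the supplementary material. Theorem 2 excludes concentration at 1 at any rate. It also shows that averaging over frequency translations, which underlies the group invariance view of SIC [2, 4], need not describe a typical system. Feedback is essential here. For a Gaussian FIR mechanism, Lemma 1 below keeps the ratio bounded away from 0 in probability, whatever the independent input.

### 2.3 Decay rate and identifiability for real coefficients

**Theorem 3 (exact exponent).** *In model (2), let $\mathbb F=\mathbb R$ and $\min(\sigma,\tilde\sigma)/m\to\infty$, the value $\infty$ being allowed. Then*

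$$\frac{\log\rho_{\mathbf X\to\mathbf Y}}{\log m}\to-(3-2\sqrt2)\quad\text{in probability.}$$

*Moreover, for each $\varepsilon>0$, $\rho_{\mathbf Y\to\mathbf X}\le m^{-(2\sqrt2-2)+\varepsilon}$ with probability tending to 1. Hence the SIC algorithm, given the exact spectra, returns the true direction with probability tending to 1.*

### 2.4 Relation to multiplicative chaos

Under $\mathbb P_\infty$ the reflection coefficients of $A$ are independent [6]. In the complex case their law is that of Killip and Nenciu [7] at $\beta=2$. Chhaibi and Najnudel [8] identified the corresponding limit of $w$ as normalized critical Gaussian multiplicative chaos.

The exponent in Theorem 3 is the one that the freezing transition of Derrida and Spohn [9] suggests for a product of two critical cascades. Our proof borrows the moment method of Kahane and Peyrière [10] and phase averaging in the style of Kiselev, Last and Simon [11].

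At fixed $\sigma$ the reflection coefficients are dependent, and these results do not apply. We first compare $\mathbb P_\sigma$ with $\mathbb P_\infty$, which controls the spectrum at the level of $m^{1/2+o(1)}$ resonances. This just misses the threshold needed for Theorem 2. We cross it by resampling one resonance at a time, using the spectral weights of Clark [12], whose law at $\sigma=\infty$ is the Dirichlet law in [7].

## 3 Conclusion

The concentration theorem for FIR filters does not extend to the stable priors of Theorems 2 and 3. For these models, a test that requires a forward ratio near 1 would asymptotically reject the true direction.

Our results do not exclude concentration under other priors, and they do not contradict the simulations of [1], whose orders are at most 21. Those simulations use real coefficients of fixed variance. We have not settled that case, because the proof of Theorem 2 uses invariance under frequency translation.

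# Supplementary Material

The letters $c,C$ denote positive constants that may change from line to line. The order $m$ is always assumed large.

## 4 Preliminaries

**Reflection coefficients** [5]. Stable polynomials correspond bijectively to sequences $\alpha_1,\dots,\alpha_m\in\mathbb F$ with $|\alpha_k|<1$. The correspondence is $\Phi_0=1$, $\Phi_m=A$ and, on $\mathbb T$,

$$\Phi_k=\Phi_{k-1}+\alpha_kz^k\overline{\Phi_{k-1}}.$$

Put $u_k=z^k\overline{\Phi_{k-1}}/\Phi_{k-1}$ and $w_k=|\Phi_k|^{-2}\prod_{j\le k}(1-|\alpha_j|^2)$. Then

$$
\langle w_k\rangle=1,\qquad w_m=w,\qquad \frac{w_k}{w_{k-1}}=\frac{1-|\alpha_k|^2}{|1+\alpha_ku_k|^2},\qquad u_{k+1}=z\,\frac{u_k+\bar\alpha_k}{1+\alpha_ku_k}.
\tag{3}
$$

Step $k$ replaces $a_j$ by $a_j+\alpha_k\bar a_{k-j}$ for $j<k$. Its Jacobian is

$$
(1-|\alpha_k|^2)^{k-1}\ \text{ over }\mathbb C,\qquad (1+\alpha_k)^{\lceil (k-1)/2\rceil}(1-\alpha_k)^{\lfloor (k-1)/2\rfloor}\ \text{ over }\mathbb R .
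\tag{4}
$$

So under $\mathbb P_\infty$ the $\alpha_k$ are independent, with densities proportional to (4). Let $\mathcal F_k$ be generated by $\alpha_1,\dots,\alpha_k$.

For $0<s\le1$ and $|y|\le1/2$, Taylor expansion gives

$$
\Big(\frac{1-|y|^2}{|1+y|^2}\Big)^s=q_s(y)+O(|y|^3),\qquad q_s(y)=1-2s\,\mathrm{Re}\,y+2s(s+1)(\mathrm{Re}\,y)^2-2s|y|^2 .
\tag{5}
$$

For all $y\in\mathbb C$ we have $q_s(y)\ge-2|y|^2$.

**Quadrature** [5, 12]. Let $A$ be stable of degree less than $n$, and put $A^\dagger(z)=z^n\overline{A(1/\bar z)}$. Then $\Theta=A^\dagger/A$ is a Blaschke product of degree $n$ with $\Theta(0)=0$. On $\mathbb T$,

$$\psi:=|\Theta'|=z\Theta'/\Theta=n-2\,\mathrm{Re}(zA'/A).$$

For $\omega\in\mathbb T$, the *nodes* $z_1,\dots,z_n$ are the solutions of $\Theta=\omega$, ordered by argument. Their *weights* $\lambda_j=1/\psi(z_j)$ sum to 1. Clark's formulas state that

$$
\frac1{1-\bar\omega\Theta(z)}=\sum_j\frac{\lambda_j}{1-z/z_j},\qquad
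\Big\langle\frac{g}{|A|^2}\Big\rangle=\sum_j\lambda_j\frac{g(z_j)}{|A(z_j)|^2}
\tag{6}
$$

for every trigonometric polynomial $g$ of degree less than $n$. If $\omega$ is uniform on $\mathbb T$, a change of variables gives, for every measurable $g\ge0$,

$$\mathbb E_\omega\sum_j\lambda_jg(z_j)=\langle g\rangle.\tag{7}$$

For $n=m+1$ we have $\Theta=u_{m+1}$. Differentiating the last identity in (3) then gives

$$\psi=wN,\qquad N:=\sum_{k=0}^m 1/w_k.\tag{8}$$

**Lemma 1 (numerators).** *Let $v=\mathbb E|B(z)|^2$, which does not depend on $z$. If $g\ge0$ is independent of $B$ and $0<\langle g\rangle<\infty$, then for $0<t<1$,*

$$\mathbb P\Big(t\le\frac{\langle|B|^2g\rangle}{v\langle g\rangle}\le\frac1t\Big)\ge1-C\sqrt t .$$

*Consequently, $\rho_{\mathbf X\to\mathbf Y}/\langle w\tilde w\rangle$ and its inverse are bounded in probability.*

*Proof.* The upper bound is Markov's inequality. For the lower bound, one of $\mathrm{Re}\,B(z)$ and $\mathrm{Im}\,B(z)$ is a real Gaussian with second moment at least $v/2$. Hence $\mathbb P(|B(z)|^2<2tv)\le C\sqrt t$. By Markov's inequality again, with probability $1-C\sqrt t$ the set $\{|B|^2<2tv\}$ carries at most half the mass of $g$. Applying the result to each of the four numerator factors in (1) gives the last claim. ∎

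## 5 Proof of Theorem 1

In this section $\mathbb F=\mathbb C$, and all estimates are uniform in $\sigma\ge\sigma_0$. Put $U=\langle|A|^2\rangle/\sigma^2$, so that $d\mathbb P_\sigma/d\mathbb P_\infty=e^{-U}/\mathbb E_\infty e^{-U}$. We need three lemmas.

**Lemma 2.** *We have $d\mathbb P_\sigma/d\mathbb P_\infty\le e^{C\sqrt m}$ and $\mathbb E_\sigma U\le C\sqrt m$.*

*Proof.* Under $\mathbb P_\infty$, $\alpha_k$ has density $\frac k\pi(1-|\alpha|^2)^{k-1}$ and $\mathbb E|\alpha_k|^2=1/(k+1)$. Let $K=\lceil\sqrt m\rceil$, and define $\mathbb P'$ by replacing $k$ with $\max(k,K)$ in these densities. Then $d\mathbb P'/d\mathbb P_\infty\le K^K/K!\le e^K$, and

$$\mathbb E'\langle|A|^2\rangle=\prod_k(1+\mathbb E'|\alpha_k|^2)\le e\,\frac{m+2}{K+2}.$$

Jensen's inequality gives $\mathbb E_\infty e^{-U}\ge e^{-K-\mathbb E'U}\ge e^{-C\sqrt m}$. Finally, $\mathbb E_\sigma U\le\log\mathbb E_\sigma e^U=-\log\mathbb E_\infty e^{-U}$. ∎

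**Lemma 3.** *Fix $0<\eta<1/2$ and put $s=1-\eta$. Then $\mathbb E_\sigma\langle w^s\rangle\le C(\log m)^{44}\,m^{-s\eta/2}$.*

*Proof.* Put

$$L=\log m,\qquad T=\lceil\sqrt m\,L^3\rceil,\qquad \tau=L^{-20},\qquad v=L^{-8},\qquad Z_k=\langle w_k^s\rangle\le1 .$$

By Lemma 2, it suffices to prove the bound for $Z_m$ outside an event of $\mathbb P_\infty$-probability $e^{-L\sqrt m}$. We work under $\mathbb P_\infty$.

Split $(T,m]$ into at most $2L/\tau$ integer blocks $(n,n']$ with $\tau\le (n'-n)/n\le3\tau$. Fix a block and condition on $\mathcal F_n$. The negative log-density of the coefficients in the block has Hessian at least $2n$ times the identity, on a convex domain. By the Bakry–Émery criterion [13], every 1-Lipschitz function $F$ of them satisfies

$$\operatorname{Var}F\le1/n,\qquad \mathbb P(F-\mathbb EF\ge x)\le e^{-nx^2}.\tag{9}$$

*Step 1: exceptional frequencies.* Halve the block repeatedly to get a binary tree of intervals with levels $0,\dots,\ell$, where $\ell\le2L$. Level $\ell$ is the whole block, and intervals at level 0 have at most one element. Set

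$$p_J=\sum_{k\in J}\alpha_kz^k,\qquad p=p_{(n,n']},\qquad V=\Big(\sum_J|p_J|^2\Big)^{1/2},$$

where the last sum runs over the whole tree.

For fixed $z$, we have $\mathbb EV^2\le CL\tau$, and $V$ is $\sqrt{CL\tau n}$-Lipschitz. So (9) gives $\mathbb P(V>v)\le e^{-cL^3}$. Since $V^2\le m^3$, the variable $F_0=\langle(V-v)_+^2\rangle^{1/2}$ has mean at most $\sqrt{T/n}$. By Parseval's identity it is $\sqrt{\ell+1}$-Lipschitz. Thus $F_0\le2\sqrt{T/n}$, except with probability $e^{-T/(\ell+1)}$. In that case the set $\Omega=\{V>2v\}$ satisfies

$$\langle V^21_\Omega\rangle\le16\,T/n,\qquad|\Omega|\le4L^{16}\,T/n.\tag{10}$$

*Step 2: linearization off $\Omega$.* The composition of the maps $y\mapsto y+\alpha_kz^k\bar y$ over $k\in J$ has the form $y\mapsto c_Jy+d_J\bar y$. Its determinant is $|c_J|^2-|d_J|^2=\prod_{k\in J}(1-|\alpha_k|^2)$. If $J$ has consecutive halves $J_1,J_2$, then

$$c_J=c_{J_2}c_{J_1}+d_{J_2}\bar d_{J_1},\qquad d_J=c_{J_2}d_{J_1}+d_{J_2}\bar c_{J_1}.$$

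Let $x_j$ and $y_j$ be the sums of $|c_J-1|$ and $|d_J-p_J|$ over level $j$. Then $x_0=y_0=0$ and, off $\Omega$,

$$x_{j+1}\le x_j+x_j^2+(2v+y_j)^2,\qquad y_{j+1}\le y_j+x_j(2v+y_j).$$

By induction, $x_j\le17jv^2$ and $y_j\le34j^2v^3$. For the whole block, $\xi=d_J/c_J$ therefore equals $p+O(L^{-22})$. With $\chi=\overline{\Phi_n}/\Phi_n$ we have $w_{n'}/w_n=(1-|\xi|^2)/|1+\xi\chi|^2$. Hence, by (5),

$$(w_{n'}/w_n)^s\le q_s(p\chi)+CL^{-22}\quad\text{off }\Omega.\tag{11}$$

*Step 3: one block.* Put $H=n/T$, $\beta=H^{-\eta}$ and $f=w_n^s1_{\{w_n\le H\}}$. The set $\Omega\cup\{w_n>H\}$ has measure at most $5L^{16}/H$. By Hölder's inequality and $\langle w_{n'}\rangle=1$, it contributes at most $5L^{16}\beta$ to $Z_{n'}$. By (10), $-\langle fq_s(p\chi)1_\Omega\rangle\le2H^s\langle V^21_\Omega\rangle\le32\beta$. Together with (11), this gives

$$Z_{n'}\le\langle fq_s(p\chi)\rangle+CL^{-22}Z_n+CL^{16}\beta .$$

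Let $t=\mathbb E|p|^2=\log(n'/n)+O(1/n)$. By rotation invariance, the conditional mean of $\langle fq_s(p\chi)\rangle$ is $(1-s\eta t)\langle f\rangle$. Its random part is a linear combination of $F_1$, $F_2^2$ and $F_3^2$, where

$$F_1=\langle f\,\mathrm{Re}(p\chi)\rangle,\qquad F_2=\langle f(\mathrm{Re}(p\chi))^2\rangle^{1/2},\qquad F_3=\langle f|p|^2\rangle^{1/2}.$$

Their Lipschitz constants are at most $(H^sZ_n)^{1/2}$, $H^{s/2}$ and $H^{s/2}$.

Apply (9) with $x=H^{-1/2}$. Except with probability $6e^{-T}$, we get $|F_1|\le\sqrt{\beta Z_n}$ and $|F_i-(\mathbb EF_i^2)^{1/2}|\le2\sqrt\beta$ for $i=2,3$. Since $\mathbb EF_i^2\le Z_n$ and $\sqrt{\beta Z_n}\le L^{-22}Z_n+L^{22}\beta$, we conclude that

$$Z_{n'}\le(1-s\eta t+CL^{-22})Z_n+CL^{22}(T/n)^\eta .$$

*Step 4: iteration.* The quantities $\hat Z_n=(n/T)^{s\eta}Z_n$ satisfy $\hat Z_T\le1$ and

$$\hat Z_{n'}\le(1+CL^{-22})\hat Z_n+CL^{22}.$$

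There are at most $2L^{21}$ blocks, so $\hat Z_m\le CL^{43}$ and $Z_m\le CL^{44}m^{-s\eta/2}$. The total failure probability is at most $14L^{21}e^{-T/(2L+1)}\le e^{-L\sqrt m}$. ∎

Now let $A\sim\mathbb P_\sigma$, take $n=m+1$, and let $\omega$ be uniform and independent of $A$. Define the *mass* of node $j$ as $\mu_j=\lambda_jw(z_j)$. By (6), the masses sum to 1.

**Lemma 4.** *For each $j$ there are a $\sigma$-field $\mathcal G_j$ and $\mathcal G_j$-measurable variables $\Gamma_j>0$ and $I_j\ge0$ with the following properties.*

*(a) $\mu_j/(1-\mu_j)=\Gamma_j(1-\lambda_j)/(m\lambda_j)$.*

*(b) $\sum_j\mathbb EI_j\le C\sqrt m$.*

*(c) Fix $R\ge1$. For $m\ge m_0(R)$, on $\{I_j\le R\}$ the conditional density of $m\lambda_j$ given $\mathcal G_j$ lies between $1/C_R$ and $C_R$ on $[0,1]$.*

*Proof.* Let $D=A-\bar\omega A^\dagger=\prod_j(1-z/z_j)$ and $D_j=D/(1-z/z_j)$. The first formula in (6) says that $A=\sum_j\lambda_jD_j$.

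Conversely, take any strictly convex combination of the $D_j$. It does not vanish at the nodes, and elsewhere in the closed disc its quotient by $D$ has real part at least $1/2$. So it is stable. It also yields the same $D$, because $D_j^\dagger=\omega(z/z_j)D_j$. Thus the fibres of the real affine map $A\mapsto D$ on the stability region are simplices. Given $\omega$ and $D$, the vector $\lambda$ has density proportional to $e^{-U}$ on the simplex.

Let $\mathcal G_j$ be generated by $\omega$, $D$ and the ratios $\lambda_i/(1-\lambda_j)$ for $i\ne j$.

(a) Since $A(z_i)=\lambda_iD_i(z_i)$, the masses are proportional to $1/(\lambda_i|D_i(z_i)|^2)$. The claim follows.

(b) Given $\mathcal G_j$, the variable $x=\lambda_j$ has density proportional to $(1-x)^{m-1}e^{-U}$, and $U$ is a convex quadratic in $x$. Put

$$G_j=(1-x)\,\partial_xU=2\sigma^{-2}\,\mathrm{Re}\langle\bar A(D_j-A)\rangle,\qquad I_j=\tfrac1m\,\mathbb E[\lambda_jG_j^2\mid\mathcal G_j].$$

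For a smooth function $\varphi(x)$, integrating the derivative of $x(1-x)^m\varphi e^{-U}$ gives

$$\mathbb E[xG_j\varphi\mid\mathcal G_j]=\mathbb E[(1-nx)\varphi+x(1-x)\varphi'\mid\mathcal G_j].\tag{12}$$

Take $\varphi=G_j$, for which $(1-x)\varphi'=2\sigma^{-2}\langle|D_j-A|^2\rangle-G_j$. Sum over $j$ and use $\sum_j\lambda_jG_j=0$ to get

$$m\sum_j\mathbb EI_j=\mathbb E\sum_jG_j+2\sigma^{-2}\,\mathbb E\sum_j\lambda_j\langle|D_j-A|^2\rangle .$$

The polynomial $\sum_jD_j=nD-zD'$ has $L^2$ norm at most $n\|D\|_2\le2n\|A\|_2$. Hence $\sum_jG_j\le2nU$.

Differentiating the first formula in (6) gives $\sum_j\lambda_j|D_j|^2=|A|^2\psi$ on $\mathbb T$. With $a_0=1$, it follows that

$$\sum_j\lambda_j\langle|D_j-A|^2\rangle\le\langle|A|^2\psi\rangle=\sum_{k=0}^m(n-2k)|a_k|^2\le n\langle|A|^2\rangle .$$

So $m\sum_j\mathbb EI_j\le4n\,\mathbb EU$, and Lemma 2 applies.

(c) Condition on $\mathcal G_j$, assume $I_j\le R$, and let constants depend on $R$. The variable $y=mx$ has a log-concave density $f$. Write $\bar y$ for its mean, $U'=\partial_yU$, and $\kappa=\partial_y^2U$, which is a nonnegative constant. The hypothesis reads

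$$\mathbb E\big[y(1-y/m)^2U'^2\big]\le R.$$

Identity (12) with $\varphi=1$ and the Cauchy–Schwarz inequality give $|1-n\bar y/m|\le\sqrt{R\bar y}$. Hence $c\le\bar y\le C$.

By Grünbaum's inequality, a log-concave variable exceeds its mean with probability at least $1/e$. So $[\bar y,6\bar y]$ has probability at least $1/e-1/6>1/5$. By the hypothesis and Markov's inequality, there is a constant $C_1$ for which

$$J=\{y\in[\bar y,6\bar y]:|U'(y)|\le C_1\}$$

has probability at least $1/10$.

Suppose $\kappa\ge1$. Then $J$ has length at most $2C_1/\kappa$. For $y_0\in J$, the function $\log f$ drops by at most $C_1+3$ on $[y_0,y_0+\kappa^{-1/2}]$, so $f(y_0)\le C\sqrt\kappa$. Therefore $1/10\le C/\sqrt\kappa$. In all cases, then, $\kappa\le C$.

Since $J$ is nonempty, $(\log f)'$ is bounded on $[0,6\bar y+1]$. This interval has bounded length and probability at least $5/6$, which proves (c). ∎

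*Proof of Theorem 1.* Fix $R\ge1$ and put $t=R/\sqrt m$. Call node $j$ *exceptional* if $I_j>R$ or $\mu_j>t$. By Lemma 4(b), the expected number of exceptional nodes is at most $C\sqrt m/R$. Let $M$ be the total mass of the other nodes. We claim that $\mathbb EM\to0$.

Fix $0<\eta<1/2$ and put $s=1-\eta$. Write $y=m\lambda_j$, $\gamma=\min(\Gamma_j,t)$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal G_j]$. By Lemma 4(a),

$$\mu_j\le\Gamma_j/y\ \text{ always},\qquad\mu_j\ge\tfrac14\min(1,\Gamma_j/y)\ \text{ if }y\le1 .$$

In particular, $\mu_j\le t$ and $y\le1$ force $y\ge\Gamma_j/(4t)$. On $\{I_j\le R\}$, Lemma 4(c) therefore gives

$$\mathbb E_j[\mu_j1_{\{\mu_j\le t\}}]\le C_R\,\gamma\,(1+\log(t/\gamma)),\tag{13}$$

$$\mathbb E_j\mu_j\ge c_R\,\gamma\log(1/t),\qquad\mathbb E_j[\lambda_j^\eta\mu_j^s]\ge c_R\,m^{-\eta}\gamma^s .\tag{14}$$

The constants do not depend on $\eta$. For $m$ large in terms of $R$ and $\eta$, there are two cases.

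- If $\gamma\ge m^{-1/2-\eta}$, the first bound in (14) shows that (13) is at most $C_R\,\eta\,\mathbb E_j\mu_j$.
- Otherwise $\gamma^\eta(1+\log(1/\gamma))\le Cm^{-\eta/2-\eta^2}\log m$. The second bound in (14) shows that (13) is at most $C_R\,m^{\eta/2-\eta^2}(\log m)\,\mathbb E_j[\lambda_j^\eta\mu_j^s]$.

Now $\lambda_j^\eta\mu_j^s=\lambda_jw(z_j)^s$. Summing over $j$ and using (7) and Lemma 3, we get

$$\mathbb EM\le C_R\,\eta+C_R\,m^{\eta/2-\eta^2}(\log m)\,\mathbb E\langle w^s\rangle\le C_R\,\eta+O\big(m^{-\eta^2/2}(\log m)^{45}\big).$$

Letting $m\to\infty$ and then $\eta\to0$ proves the claim.

We may therefore let $R=R_m\to\infty$ so slowly that still $\mathbb EM\to0$. With probability tending to 1, the set $\mathcal N$ of exceptional nodes has at most $\sqrt{m/R}$ elements.

Put $r=R^{1/4}$ and $g(z)=\min(1,\,m\operatorname{dist}(z,\mathcal N)/r)$, with distance measured in normalized arc length. By Jackson's theorem, the $(m/r)$-Lipschitz function $g$ is uniformly within $C/r$ of a trigonometric polynomial of degree at most $m$. So (6) gives

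$$\langle wg\rangle\le\sum_j\mu_jg(z_j)+2C/r\le M+2C/r.$$

The set $\{g<1\}$ is covered by at most $(2r+2)\sqrt{m/R}=o(\sqrt m)$ bins. Their union is the required set $E$. ∎

## 6 Proof of Theorem 2

The law of each of the four polynomials is invariant under $z\mapsto\zeta z$ for $\zeta\in\mathbb T$. Hence $S_{xx}/\langle S_{xx}\rangle$ and $|\hat h|^2/\langle|\hat h|^2\rangle$ have mean 1 at every frequency. By independence, $\mathbb E\rho_{\mathbf X\to\mathbf Y}=1$.

By Lemma 1, it remains to show that $\langle w\tilde w\rangle\to0$ in probability. Let $\zeta$ be uniform and independent of everything else. Then $\langle w\,\tilde w(\zeta\,\cdot)\rangle$ has the same law as $\langle w\tilde w\rangle$.

With probability at least $1-2\delta_m$, Theorem 1 provides sets $E$ and $\tilde E$ for $w$ and $\tilde w$. Condition on such $w$ and $\tilde w$. The probability that $E$ meets $\zeta^{-1}\tilde E$ is at most $(\delta_m\sqrt m)^2\cdot2/m=2\delta_m^2$. When these sets are disjoint,

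$$\langle w\,\tilde w(\zeta\,\cdot)\rangle\le\langle w1_{E^c}\,\tilde w(\zeta\,\cdot)\rangle+\langle w\,(\tilde w1_{\tilde E^c})(\zeta\,\cdot)\rangle .$$

The right side has mean at most $2\delta_m$ over $\zeta$. Markov's inequality completes the proof. ∎

## 7 Proof of Theorem 3

Now $\mathbb F=\mathbb R$. Under $\mathbb P_\infty$, (4) gives

$$\mathbb E\alpha_k=\frac{1_{\{k\text{ even}\}}}{k+1},\qquad\mathbb E\alpha_k^2=\frac1k+O(k^{-2}),\qquad\mathbb E|\alpha_k|^3=O(k^{-3/2}).\tag{15}$$

In particular, $\mathbb E_\infty\langle|A|^2\rangle\le\prod_k(1+2\mathbb E\alpha_k+\mathbb E\alpha_k^2)\le Cm^2$. If $\sigma/m\to\infty$, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_\infty$ therefore tends to 0. So we may assume $\sigma=\tilde\sigma=\infty$.

**Lemma 5.** *There is an integer $k_0$ with the following property. Take one or two points $z_i\in\mathbb T$ and exponents $s_i\in(0,1]$, and put $\kappa=\sum_is_i(1-s_i)$. Let $d>0$ be the minimum of the numbers $|1-z_i^2|$ and, for two points, $|z_1-z_2|$ and $|z_1-\bar z_2|$. If $n'\ge n\ge2k_0/d$, then*

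$$\mathbb E\Big[\prod_i\Big(\frac{w_{n'}(z_i)}{w_n(z_i)}\Big)^{s_i}\Bigm|\mathcal F_n\Big]=(n'/n)^{-\kappa}\exp\Big(O\Big(\frac1{\sqrt n}+\frac1{dn}\Big)\Big).\tag{16}$$

*For all $n'\ge n\ge k_0$, the left side is at most $C(1+1/(dn))^C(n'/n)^{-\kappa}$.*

*Proof.* Let $R_k=\prod_i(w_k(z_i)/w_{k-1}(z_i))^{s_i}$. Since $R_k\le16(1-\alpha_k^2)^{-2}$, the event $|\alpha_k|>1/2$ contributes $O(e^{-ck})$ to its conditional mean for $k\ge k_0$. By (3), (5) and (15),

$$\mathbb E[R_k\mid\mathcal F_{k-1}]=1-\frac\kappa k+\frac1k\sum_lc_l\,\mathrm{Re}\,e_{l,k}+O(k^{-3/2}).\tag{17}$$

Here the $c_l$ are bounded real constants, and $e_{l,k}$ runs over

$$u_k(z_i),\quad(-1)^ku_k(z_i),\quad u_k(z_i)^2,\quad u_k(z_1)u_k(z_2),\quad u_k(z_1)\overline{u_k(z_2)}.$$

Let $\zeta_l$ be, respectively, $z_i$, $-z_i$, $z_i^2$, $z_1z_2$ and $z_1\bar z_2$, so that $|1-\zeta_l|\ge d/2$. Expanding the last identity of (3) in $\alpha_k$ gives

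$$\mathbb E[R_ke_{l,k+1}\mid\mathcal F_{k-1}]=\zeta_le_{l,k}+O(1/k).$$

Define the $\mathcal F_{k-1}$-measurable variable

$$g_k=1+\frac1k\sum_lc_l\,\mathrm{Re}\frac{e_{l,k}}{1-\zeta_l}=1+O\Big(\frac1{dk}\Big).$$

If $k_0$ is large and $k\ge2k_0/d$, then $g_k\in[1/2,2]$ and

$$\mathbb E[R_kg_{k+1}\mid\mathcal F_{k-1}]=g_k\Big(1-\frac\kappa k+O\Big(k^{-3/2}+\frac1{dk^2}\Big)\Big).$$

Iterating proves (16). For the last claim, use the bound $1+C/k$ from (17) until $k$ reaches $2k_0/d$, and (16) afterwards. ∎

Lemma 5 degenerates near $z=\pm1$, so those frequencies need a separate estimate. Fix $\varepsilon>0$. For $z=\pm e^{i\theta}$ with $0<|\theta|\le\pi/2$, put

$$n(z)=\min\big(m,\max(k_0,\lfloor m^{-3\varepsilon}/|\theta|\rfloor)\big).$$

Let $\mathcal E_z\in\mathcal F_{n(z)}$ be the event that $\tfrac12m^{-\varepsilon}\le(k+1)w_k(z)\le2m^\varepsilon$ for all $k\le n(z)$.

**Lemma 6.** *With probability tending to 1, $\mathcal E_z$ holds for all $z\ne\pm1$ simultaneously.*

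*Proof.* The indices $k\le k_0$ cause no difficulty, because $\max_{k\le k_0}\sup_z|\log w_k(z)|$ is finite and its law does not depend on $m$. Since $A(-z)$ has the same law as $A(z)$, it suffices to treat $z=e^{i\theta}$.

We have $\log w_k(1)=\sum_{j\le k}\log\frac{1-\alpha_j}{1+\alpha_j}$. This sum of independent terms has mean $-\log(k+1)+O(1)$ and variance $O(\log m)$. By Kolmogorov's inequality, with probability tending to 1,

$$m^{-\varepsilon}\le(k+1)w_k(1)\le m^\varepsilon\quad\text{for all }k\le m .$$

Assume this, and define real numbers $x_k,y_k$ by

$$e^{-ik\theta/2}\,\Phi_k(z)\prod_{j\le k}(1-\alpha_j^2)^{-1/2}=x_k\,w_k(1)^{-1/2}+i\,y_k\,w_k(1)^{1/2}.$$

Then $x_0=1$, $y_0=0$, and the recursion for $\Phi_k$ becomes

$$x_{k+1}=x_k\cos\tfrac\theta2+w_k(1)\,y_k\sin\tfrac\theta2,\qquad y_{k+1}=y_k\cos\tfrac\theta2-\frac{x_k}{w_k(1)}\sin\tfrac\theta2 .$$

While $k|\theta|\le m^{-3\varepsilon}$, induction gives

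$$|y_k|\le|\theta|k^2m^\varepsilon,\qquad w_k(1)|y_k|\le m^{-\varepsilon},\qquad|x_k-1|\le k|\theta|.$$

In this range, $w_k(1)/w_k(z)=x_k^2+w_k(1)^2y_k^2=1+o(1)$ uniformly. ∎

*Proof of Theorem 3.* By Lemma 1, the forward ratio may be replaced by $\rho_0=\langle w\tilde w\rangle$.

*Upper bound.* Let $s=1/\sqrt2$ and $\eta=1-s$. Apply (6) to $A\tilde A$ with $n=2m+2$. Its Blaschke product is $\Theta\tilde\Theta$, so $\rho_0$ is the sum of $w\tilde w/(\psi+\tilde\psi)$ over the nodes. Subadditivity of fractional powers, (7) and (8) give

$$\rho_0^s\le\big\langle(w\tilde w)^s(\psi+\tilde\psi)^\eta\big\rangle\le\langle wN^\eta\,\tilde w^s\rangle+\langle\tilde w\tilde N^\eta\,w^s\rangle.\tag{18}$$

Fix $z$, put $n=n(z)$, and let $\lesssim$ hide factors $Cm^{C\varepsilon}$ that are uniform in $z$. For $n\le b\le k\le m$, Lemma 5 gives

$$\mathbb E[w_k\mid\mathcal F_b]\lesssim w_b,\qquad\mathbb E[w_k^s\mid\mathcal F_b]\lesssim(k/b)^{-s\eta}w_b^s .$$

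On $\mathcal E_z$ we have $w_n^s\lesssim n^{-s}\le n^{-s\eta}$. Hence

$$\mathbb E[w_k^s1_{\mathcal E_z}]\lesssim k^{-s\eta}\qquad(n\le k\le m).\tag{19}$$

Split the sum $N$ into the range $k\le n$ and the blocks $b<k\le\min(2b,m)$, for $b=n,2n,4n,\dots$ below $m$. The first range contributes $\lesssim n^{2\eta-1}\le1$ to $\mathbb E[wN^\eta1_{\mathcal E_z}]$. For a block with sum $N_b$, Hölder's inequality gives

$$\mathbb E[wN_b^\eta\mid\mathcal F_b]\le\mathbb E[w\mid\mathcal F_b]^s\,\mathbb E[wN_b\mid\mathcal F_b]^\eta\lesssim w_b^s\,b^\eta .$$

By (19), the block contributes $\lesssim b^{\eta^2}$. So $\mathbb E[wN^\eta1_{\mathcal E_z}]\lesssim m^{\eta^2}$.

Restrict to the event of Lemma 6 for both filters. By (18), (19) and independence, the mean of $\rho_0^s$ on this event is $\lesssim m^{\eta^2-s\eta}$. Since $(\eta^2-s\eta)/s=2\sqrt2-3$ and $\varepsilon$ is arbitrary, Markov's inequality gives the upper bound.

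*Lower bound.* Let $I=\{e^{i\theta}:\pi/4\le\theta\le3\pi/4\}$. Fix $0<s<1/\sqrt2$, and choose $p\in(1,2)$ with $sp\le1$ and $2s^2p<1$. From now on $\mathcal F_k$ includes both filters. Put $n_0=\lfloor\sqrt{\log m}\rfloor$, $\delta=n_0^{-1/2}$, and

$$M_k=\Big(\frac k{n_0}\Big)^{2s(1-s)}\Big(\frac{w_k\tilde w_k}{w_{n_0}\tilde w_{n_0}}\Big)^s,\qquad W=\frac{\langle M_m1_I\rangle}{|I|}.$$

By (16), $\mathbb EW\to1$. Next, $\mathbb EW^p$ is the average over $z\in I$ of $\mathbb E[M_m(z)W^{p-1}]$.

Given $z$, write $W=W_*+\sum_{j\ge0}W_j$. Here $W_*$ comes from the points $z'$ with $|z'-z|\ge\delta$, and $W_j$ comes from

$$S_j=\{z'\in I:2^{-j-1}\delta\le|z'-z|<2^{-j}\delta\}.$$

Then $W^{p-1}\le W_*^{p-1}+\sum_jW_j^{p-1}$. Hölder's inequality and (16) give

$$\mathbb E[M_m(z)W_*^{p-1}]\le(\mathbb EM_m(z))^{2-p}\,(\mathbb E[M_m(z)W_*])^{p-1}\le1+o(1).$$

For $W_j$, apply the same inequality conditionally on $\mathcal F_b$, where

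$$b=\min\big(m,\max(n_0,\lceil2^{j+2}k_0/\delta\rceil)\big)\le C2^jn_0 .$$

Either $b=m$, or (16) applies from time $b$ to all pairs $(z,z')$ with $z'\in S_j$. Using then the inequalities of Hölder and Minkowski, and (16) with exponent $sp$, we get

$$
\begin{aligned}
\mathbb E[M_m(z)W_j^{p-1}]&\le C\,\mathbb E\big[M_b(z)\langle M_b1_{S_j}\rangle^{p-1}\big]\le C|S_j|^{p-1}\sup_{z'\in I}\mathbb EM_b(z')^p\\
&\le C(2^{-j}\delta)^{p-1}(b/n_0)^{2s^2p(p-1)}\le C\delta^{p-1}\,2^{-j(p-1)(1-2s^2p)} .
\end{aligned}
$$

The sum over $j$ tends to 0, so $\limsup\mathbb EW^p\le1$. The nonnegative variable $W^p-1-p(W-1)$ thus has mean tending to 0. Hence $W\to1$ in probability.

By (3), $\sup_z|\log(w_{n_0}\tilde w_{n_0})|$ has mean $O(n_0)=o(\log m)$. Therefore, for each $s<1/\sqrt2$,

$$\Lambda_m(s):=\frac{\log\langle(w\tilde w)^s1_I\rangle}{\log m}\to2s^2-2s\quad\text{in probability.}$$

The function $\Lambda_m$ is convex. So for $0<s'<s<1/\sqrt2$,

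$$\frac{\log\rho_0}{\log m}\ge\Lambda_m(1)\ge\Lambda_m(s)+(1-s)\frac{\Lambda_m(s)-\Lambda_m(s')}{s-s'} .$$

Let $m\to\infty$, and then let $s'$ and $s$ increase to $1/\sqrt2$. The right side tends to $-2(1-1/\sqrt2)^2=-(3-2\sqrt2)$.

*Backward ratio.* Let $\tilde v=\mathbb E|\tilde B(z)|^2$. By (3) and (4),

$$\langle|\tilde A|^{-2}\rangle=\prod_k(1-\tilde\alpha_k^2)^{-1}\ge\exp\sum_k\tilde\alpha_k^2,$$

and the sum has mean $\log m+O(1)$ and bounded variance. By Lemma 1, $\langle|\hat h|^2\rangle\ge\tilde v\,m^{1-\varepsilon}$ with probability tending to 1.

Stability gives $\langle\log|\tilde A|\rangle=0$. By the inequalities of Jensen and Markov, with probability tending to 1,

$$\langle|\hat h|^{-2}\rangle\ge\exp\big(-\langle\log|\tilde B|^2\rangle\big)\ge\frac1{\langle|\tilde B|^2\rangle}\ge\frac{m^{-\varepsilon}}{\tilde v}.$$

So (1) gives $\rho_{\mathbf X\to\mathbf Y}\,\rho_{\mathbf Y\to\mathbf X}\le m^{-1+2\varepsilon}$. Dividing by the forward ratio proves the bound on $\rho_{\mathbf Y\to\mathbf X}$. Since $2\sqrt2-2>3-2\sqrt2$, the forward ratio is the larger one with probability tending to 1. ∎
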